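# How Much Can Robustness Reduce Accuracy Disparity? Optimal Classifiers for Cauchy and Student Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wu, Zhang and Zhao (2023) showed that, under class imbalance, adversarial robustness widens the accuracy disparity of a Gaussian mixture but can narrow that of a Cauchy mixture. Their Cauchy result concerns linear classifiers, which are not optimal for such data. We determine how much of the effect survives for optimal classifiers. First, we solve the $\ell_2$-robust classification problem for two multivariate Student distributions, including the elliptical Cauchy distribution, over all measurable classifiers. For every dimension, tail index, imbalance ratio and perturbation radius, the solution is an explicit ball or the constant majority rule. Second, for tail index $\nu$, infinitesimal perturbations can narrow the disparity exactly when the dimension satisfies $d<\nu+2$. Third, the largest possible reduction of disparity, over all separations, imbalance ratios and radii, is $(1+o(1))\,2^{-d}/e$ for every fixed $\nu$. For linear classifiers on the same Cauchy data, it is a positive constant independent of $d$.

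## 1 Introduction

A classifier that withstands adversarial perturbations usually loses standard accuracy (Tsipras et al., 2019), and the loss can fall unevenly on the classes (Xu et al., 2021). Hu et al. (2023) isolated the role of class imbalance. For two Gaussian classes, they proved that robustness increases the gap between majority and minority accuracy. For two well-separated Cauchy classes they proved the opposite, and attributed the reversal to the polynomial tail.

Both results optimize over halfspaces. This costs nothing for Gaussian data, where halfspaces are optimal (Dobriban et al., 2023). For imbalanced Cauchy data, even the standard Bayes classifier is nonlinear. It is therefore unclear whether the reversal belongs to the distribution or to the model class. To decide, one needs the optimal robust classifier, which to our knowledge was not known for any imbalanced heavy-tailed mixture in dimension $d\ge2$. Section 5 reviews the earlier work.

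**Our Contributions.** We study Student mixtures with an arbitrary tail index $\nu>0$ under $\ell_2$ perturbations.

- We find the optimal robust classifier and the exact imbalance ratio at which it abandons the minority class (Theorem 3.1). A single attack certifies optimality for all imbalance ratios.
- We show that $d=\nu+2$ is the critical dimension for small perturbations (Theorem 4.1). For Cauchy data, the small-radius reversal occurs only on the line and in the plane.
- We prove that no choice of parameters lets robustness reduce the disparity by more than $(1+o(1))2^{-d}/e$, and we construct mixtures attaining this value (Theorem 4.3).

## 2 Preliminaries

**Problem setup.** The label $y=-1$ is the majority, and $R:=\Pr(y=-1)/\Pr(y=+1)>1$. Given $y=\pm1$, the input has law $P^\pm$ on $\mathbb R^d$ with density
$$f^\pm(x)=C_0\,Q^\pm(x)^{-\beta},\qquad Q^\pm(x):=1+|x-\theta^\pm|^2,\qquad \beta:=\frac{d+\nu}2 .$$
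Here $C_0$ is the normalizing constant. The case $\nu=1$ is the elliptically contoured Cauchy law of Hu et al. (2023, Appendix B.3). After a rigid motion, $\theta^\pm=\pm ae_1$ with $a>0$.

**Objective functions.** A classifier is the Borel set $S$ on which it predicts $+1$. Let $S^{\varepsilon}$ be the union of the closed $\varepsilon$-balls centered in $S$. Let $S^{-\varepsilon}$ be the set of points whose closed $\varepsilon$-ball lies in $S$. Both sets are Lebesgue measurable, being analytic and co-analytic respectively. The robust loss is
$$\ell_{\rm rob}(S)=\frac{1-J(S)}{R+1},\qquad J(S):=P^+(S^{-\varepsilon})-R\,P^-(S^{\varepsilon}).$$
We write $S_{\rm rob}$ for its minimizer, and $S_{\rm std}=\{f^+\ge Rf^-\}$ for the minimizer at $\varepsilon=0$.

**Accuracy disparity.** Following Hu et al., we measure disparity on clean data, as majority accuracy minus minority accuracy:
$$AD(S):=1-P^-(S)-P^+(S).$$

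**Notation.** $B(c,r)$ is the closed ball with center $ce_1$ and radius $r$, and $n$ denotes a unit vector. Put $p:=\sqrt{1+a^2}$ and $\tau_0:=\log R/(d+\nu)$. Completing the square shows that $S_{\rm std}$ is a null set if $\sinh\tau_0\ge a$. Otherwise
$$S_{\rm std}=B(c_0,r_0),\qquad c_0=a\coth\tau_0,\qquad r_0^2=c_0^2-p^2=\frac{a^2}{\sinh^2\tau_0}-1. \tag{1}$$

## 3 Student Mixture: The Optimal Robust Classifier Is a Ball

If $\varepsilon\ge a$, then $S^{-\varepsilon}-2ae_1\subset S^\varepsilon$. Hence $J(S)\le(1-R)P^-(S^\varepsilon)$, and $S_{\rm rob}=\emptyset$. In the rest of this section, $0<\varepsilon<a$. Proofs are in Appendix A.

### 3.1 Main Results

For $0<\tau\le\bar\tau:=\operatorname{arsinh}(a-\varepsilon)$, define
$$b:=\tfrac12\sqrt{(a+\varepsilon)^2-\sinh^2\tau}+\tfrac12\sqrt{(a-\varepsilon)^2-\sinh^2\tau},$$
$$c:=\frac{a\,(b\cosh\tau+\varepsilon)}{b\sinh\tau},\qquad r:=\frac{b+\varepsilon\cosh\tau}{\sinh\tau},\qquad \lambda:=\frac{r+\varepsilon}{r-\varepsilon},$$
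$$\Lambda(\tau):=e^{(d+\nu)\tau}\lambda^{1-d},\qquad H(\tau):=P^+(B(c,r-\varepsilon))-\Lambda(\tau)\,P^-(B(c,r+\varepsilon)).$$

**Theorem 3.1.** *The function $H$ has a unique zero $\tau_*\in(0,\bar\tau)$, and $H(\tau)>0$ exactly when $\tau<\tau_*$. On $(0,\tau_*]$, the function $\Lambda$ increases strictly from $1$ to $R_*:=\Lambda(\tau_*)$. Among all Borel classifiers:*

- *If $1<R<R_*$, the robust loss is minimized by $B(c(\tau),r(\tau))$, where $\tau\in(0,\tau_*)$ solves $\Lambda(\tau)=R$. The minimizer is unique up to points of its boundary sphere.*
- *If $R>R_*$, the unique minimizer is $\emptyset$.*
- *If $R=R_*$, both $B(c(\tau_*),r(\tau_*))$ and $\emptyset$ are minimizers.*

In the last case, $S_{\rm rob}$ may denote either of the two.

**Remark 3.2.** We have $R_*<\big(a-\varepsilon+\sqrt{1+(a-\varepsilon)^2}\big)^{d+\nu}$. By (1), the standard classifier abandons the minority only at $R=(a+\sqrt{1+a^2})^{d+\nu}$. So there is always a range of imbalance ratios in which robustness alone drives the minority accuracy to zero.

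### 3.2 An Illustrating Example

This informal calculation motivates Section 4. Send the majority class to infinity, and increase $R$ so that $r_0$ stays fixed. Both optimal balls become centered at $\theta^+$. For large radii, the equation $\Lambda(\tau)=R$ becomes
$$(r-\varepsilon)^{\nu+1}(r+\varepsilon)^{d-1}\approx r_0^{\,d+\nu}.$$

For $d=1$ this gives $r\approx r_0+\varepsilon$, so robustness enlarges the minority region. In higher dimension the second factor, which comes from the curvature of the boundary, works in the opposite direction. The two factors balance to first order in $\varepsilon$ when $d=\nu+2$.

For large $d$, we can have $r>r_0$ only if $r$ is extremely close to $\varepsilon$. The ball then fills about a $2^{-d}$ fraction of the region in which the majority can be attacked.

### 3.3 Connection to Optimal Transport

Lower bounds on robust loss can be certified by transporting one class toward the other (Bhagoji et al., 2019; Pydi & Jog, 2020). Theorem 3.1 rests on the following certificate.

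**Proposition 3.3.** *There is a Borel map $T:\mathbb R^d\to\mathbb R^d$ with $|T(x)-x|\le2\varepsilon$ that pushes $P^+$ forward to $L\cdot P^-$, where*

- *$L=R_*$ on $B(c(\tau_*),r(\tau_*)+\varepsilon)$;*
- *$L=\Lambda(\tau)$ on $\partial B(c(\tau),r(\tau)+\varepsilon)$ for $0<\tau<\tau_*$;*
- *$L\le1$ on the remaining set $\{x_1\le-\varepsilon\}$.*

Outside the innermost ball, $T$ moves points by $2\varepsilon$ along normals. The difficulty is the innermost ball, where two off-center Student densities must be matched exactly within the budget. We match them by shrinking two balls simultaneously along a differential equation.

## 4 Beyond Linear Classifiers: Dimension versus Polynomial Tail

Proofs for this section are in Appendix B.

### 4.1 A Brief Review of the Linear Case

Take $\nu=1$. Every projection of the noise onto a unit vector is standard Cauchy. The best halfspaces are therefore normal to $e_1$ and solve the same one-dimensional problem for every $d$. Theorem 4.7 of Hu et al. (2023) applies to that problem: if both optimal intercepts are finite and $4(a-\varepsilon)^2>(R+1)^2/R$, robustness strictly reduces the disparity. The reduction does not depend on $d$.

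### 4.2 Small Perturbations Have a Critical Dimension

**Theorem 4.1.** *Fix $a$ and $R$ with $\sinh\tau_0<a$.*

- *If $d\ge\nu+2$, then for all sufficiently small $\varepsilon>0$, $S_{\rm rob}$ lies in the interior of $S_{\rm std}$. Hence $AD(S_{\rm rob})>AD(S_{\rm std})$.*
- *If $d<\nu+2$ and $a^2>\frac{d+\nu}{\nu+2-d}\cosh\tau_0\,(1+\cosh\tau_0)$, then for all sufficiently small $\varepsilon>0$, $S_{\rm std}$ lies in the interior of $S_{\rm rob}$. Hence $AD(S_{\rm rob})<AD(S_{\rm std})$.*

Within the Student family, a heavier tail thus allows the small-radius reversal in *fewer* dimensions.

### 4.3 The Largest Reduction Is Exponentially Small

For arbitrary radii, a reversal in high dimension requires the optimal ball to be barely larger than the perturbation ball.

**Proposition 4.2.** *If $S_{\rm rob}=B(c,r)$ and $\lambda=\frac{r+\varepsilon}{r-\varepsilon}\le 2^{\,d/(\nu+1)-2}$, then $AD(S_{\rm rob})>AD(S_{\rm std})$.*

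Analyzing the remaining regime gives the sharp bound.

**Theorem 4.3.** *For every fixed $\nu>0$, as $d\to\infty$,*
$$\sup_{a>0,\ R>1,\ \varepsilon>0}\big[AD(S_{\rm std})-AD(S_{\rm rob})\big]=(1+o(1))\,\frac{2^{-d}}{e}.$$

Neither the rate nor the constant depends on the tail index.

## 5 Related Work

**Robustness and Fairness.** Xu et al. (2021) explain disparity through unequal class variances, and Hu et al. (2023) through class imbalance. Recent theory for long-tailed adversarial training (Zhang et al., 2026) also uses linear classifiers on Gaussian data.

**Optimal Robust Classifiers.** The transport bound is due to Bhagoji et al. (2019) and Pydi & Jog (2020). It was extended to unequal priors by García Trillos & Murray (2022) and Pydi & Jog (2021). The idea of one least favorable pair for all priors goes back to Huber & Strassen (1973). Frank (2024) gives a procedure for computing optimal robust classifiers in dimension one, so the new content of Theorem 3.1 is the case $d\ge2$.

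*Detailed comparisons with the two closest solutions.* Dobriban et al. (2023) solve the imbalanced Gaussian problem through Gaussian isoperimetry, and obtain halfspaces. That tool does not apply to Student laws.

García Trillos & Murray (2022) derive the necessary condition for an optimal boundary, including its curvature term. Our equation $\Lambda(\tau)=R$ is this condition for spheres, and certifying such a boundary by transport is their strategy. In dimension $d\ge2$, their optimality theorem holds for small $\varepsilon$ and assumes that a geometric evolution equation has a regular solution. Theorem 3.1 treats one family of distributions, but is unconditional and covers every radius, including the jump to the constant classifier. The new ingredients are Lemmas A.2 and A.3.

## 6 Conclusion, Limitation and Future Directions

We solved the robust classification problem for imbalanced Student mixtures. The reduction of disparity seen for linear classifiers persists for optimal classifiers when $d<\nu+2$. In high dimension, its largest possible size is asymptotic to $2^{-d}/e$.

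**Limitation.** The attack norm must match the noise. A linear change of variables covers any shape matrix with its Mahalanobis norm. We do not cover independent Cauchy coordinates under $\ell_\infty$ attacks, the model in which Hu et al. state their Theorem 4.7. That model agrees with ours when $d=1$, and leads to the same one-dimensional problem for linear classifiers.

**Future directions.** It would be interesting to find the critical dimension for elliptical $\alpha$-stable laws with $\alpha\ne1,2$, whose Bayes regions need not be balls.

## A Omitted Proofs from Section 3

In this appendix, a dot denotes a derivative and a prime marks a quantity of the majority class. We use one elementary fact repeatedly. If $B(c(t),\rho(t))$ is a $C^1$ family with $|\dot c|<|\dot\rho|$, then the balls are strictly nested. The map $(t,n)\mapsto ce_1+\rho n$ is then injective, with volume element
$$\rho^{d-1}\,|\dot\rho+\dot c\,n_1|\,dt\,dn. \tag{2}$$
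For $d=1$, $dn$ is counting measure on $\{\pm1\}$.

### A.1 The Candidate Balls

Let $b_\pm:=\sqrt{(a\pm\varepsilon)^2-\sinh^2\tau}$. Since $b_++b_-=2b$ and $b_+^2-b_-^2=4a\varepsilon$, we have $b_\pm=b\pm a\varepsilon/b$. Squaring gives $\sinh^2\tau=(a^2-b^2)(b^2-\varepsilon^2)/b^2$. The function $b$ decreases to $b(\bar\tau)=\sqrt{a\varepsilon}>\varepsilon$. Substitution now gives
$$r\pm\varepsilon=\frac{b+\varepsilon e^{\pm\tau}}{\sinh\tau},\qquad c\pm a=\frac ab\,e^{\pm\tau}(r\mp\varepsilon), \tag{3}$$
$$(c^2-a^2)-(r^2-\varepsilon^2)=\frac{b^2+2b\varepsilon\cosh\tau+\varepsilon^2}{b^2-\varepsilon^2}>1. \tag{4}$$

**Lemma A.1.**

1. *For every unit vector $n$, $\;Q^-(ce_1+(r+\varepsilon)n)=e^{2\tau}\,Q^+(ce_1+(r-\varepsilon)n)$.*
2. *On $(0,\bar\tau)$ we have $\dot r<-|\dot c|$. As $\tau\downarrow0$, the balls $B(c,r\mp\varepsilon)$ increase to $\{x_1>\pm\varepsilon\}$.*
3. *We have $1<\lambda<e^\tau$, and $\log\lambda$ is strictly convex in $\tau$.*

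*Proof.* Put $x_\pm:=c\pm r=((a\pm\varepsilon)\cosh\tau\pm b_\pm)/\sinh\tau$. Consider the equation $1+(x+h)^2=e^{2\tau}(1+(x-h)^2)$, that is,
$$x^2-2hx\coth\tau+1+h^2=0.$$
Its larger root for $h=a+\varepsilon$ is $x_+$, and its smaller root for $h=a-\varepsilon$ is $x_-$. This is part 1 for $n=\pm e_1$. Both sides of part 1 are affine in $n_1$, so it holds for all $n$.

The larger root has negative derivative in $\tau$ and tends to $\infty$ as $\tau\downarrow0$. The product of the two roots is constant. Thus $\dot x_+<0<\dot x_-$, with $x_+\to\infty$ and $x_-\to0$ as $\tau\downarrow0$. This proves part 2.

The bounds in part 3 follow from (3) and $b>\varepsilon$. With $g:=\varepsilon/b\in(0,1)$,
$$\frac{d}{d\tau}\log\lambda=1-\frac{1-g^2}{1+2g\cosh\tau+g^2}+\frac{-\dot b}{b}\cdot\frac{2\sinh\tau}{g+g^{-1}+2\cosh\tau}.$$
The functions $g$, $1/b$ and $-\dot b=\frac12\sinh\tau\cosh\tau\,(b_+^{-1}+b_-^{-1})$ are positive and increasing. So the right side is strictly increasing. ∎

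### A.2 An Integral Inequality

Consider a ball of radius $\rho$ whose center is displaced by $ue_1$, with $u>0$, from the location of a class. Set
$$N:=1+u^2+\rho^2,\qquad \eta:=2u\rho/N,\qquad s:=\rho^2/N .$$
Since $1/N=1-s-\eta^2/(4s)$, the map $(u,\rho)\mapsto(\eta,s)$ is a diffeomorphism from $(0,\infty)^2$ onto $\{\eta>0,\ s(1-s)>\eta^2/4\}$. In particular, $\eta<1$ and $s<\hat s:=\frac12(1+\sqrt{1-\eta^2})$.

For $x$ in the unit ball $\mathbb B$,
$$1+|ue_1+\rho x|^2=Nq(x),\qquad q:=1+\eta x_1-s\phi,\qquad \phi:=1-|x|^2 .$$
The ball therefore has probability
$$M=C_0\,\rho^dN^{-\beta}I,\qquad I=I(s,\eta):=\int_{\mathbb B}q^{-\beta}\,dx. \tag{5}$$
With $x_*:=-\frac{\eta}{2\hat s}e_1$, an interior point of $\mathbb B$, we have $q=\hat s|x-x_*|^2+(\hat s-s)\phi$. So $q>0$ on $\mathbb B$ for all $0<s<\hat s$, and $\partial_sI>0$.

**Lemma A.2.** *For $0<\eta<1$ and $0<s<\hat s$, the number $w:=2\,\partial_s(sI)/\partial_sI$ satisfies*
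$$w>\eta\qquad\text{and}\qquad \beta\,\frac{w^2-\eta^2}{w-\eta^2}>d-1. \tag{6}$$

*Proof.* **Moment identities.** Define the following functions on $\mathbb B$:
$$\psi:=\frac{\phi q^{-\beta}}{\partial_sI},\qquad \pi:=\frac{\beta\phi q^{-\beta-1}}{\partial_sI},\qquad \mu:=\frac{2q^{-\beta}}{\partial_sI}+2s\pi .$$
Then $\int\pi=1$, $\int\mu=w$, and $\nabla\psi=-\mu x-\eta\pi e_1$. Put $G:=\int\psi$, $X:=-\eta\int x_1\pi$ and $Y:=s\int\phi\pi$. Since $\psi$ vanishes on $\partial\mathbb B$, integration by parts gives
$$\int x_1\mu=-\eta,\qquad \int x_1^2\mu=G+X,\qquad \int x_j^2\mu=G\quad(j\ge2).$$
The first identity yields $w>\eta$. This settles $d=1$, so assume $d\ge2$.

We also have $\int\phi\mu=2G+2Y$ and $\beta G=\int q\pi=1-X-Y$. As $\phi+|x|^2=1$,
$$w-X=(d+2)G+2Y,\qquad 1-X=\beta G+Y. \tag{7}$$
Let $z:=\eta^2/w<1$ and $F(y):=\beta(w-y)-(d-1)(1-y)$. The second inequality in (6) says that $F(z)>0$.

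**Conditional means.** Let $\zeta:=|x-x_*|^2/\phi$ and $l:=(1-|x_*|^2)/|x_*|$. Completing the square shows that the level sets of $\zeta$ are the spheres
$$x=x_*+\frac{lv}{1-v^2}\,(n+ve_1),\qquad v^2=\frac{|x_*|^2\zeta}{1+\zeta-|x_*|^2}.$$
Here $v\in(0,|x_*|)$ increases with $\zeta$. Write $v=\tanh(y/2)$ and
$$D:=\frac{|n+ve_1|^2}{1-v^2}=\cosh y+n_1\sinh y .$$
Then $x_1=x_{*,1}+\frac l2(D-1)$.

On each sphere, $\phi$, $q$ and the volume element (2) are constant multiples of $D$. So under both $\pi$ and $\mu/w$, the conditional law of $n$ given $\zeta$ is proportional to $D^{1-\beta}dn$. The conditional mean of $x_1$ is therefore
$$\bar x(\zeta)=x_{*,1}+\frac l2\Big(\frac{\Phi_{\beta-2}}{\Phi_{\beta-1}}-1\Big),\qquad \Phi_\gamma(y):=\int D^{-\gamma}dn .$$

The $\Phi_\gamma$ are the classical spherical functions of hyperbolic space. They satisfy
$$\ddot\Phi_\gamma+(d-1)\coth y\;\dot\Phi_\gamma=\gamma(\gamma-d+1)\Phi_\gamma .$$
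To check this, use $\ddot D=D$, $\;D^2-\dot D^2=1-n_1^2$, and the identity $\int(1-n_1^2)\,\partial_{n_1}h\,dn=(d-1)\int n_1h\,dn$ with $h=D^{-\gamma-1}$. It follows that
$$\frac d{dy}\Big[\sinh^{d-1}y\,\big(\dot\Phi_{\beta-1}\Phi_{\beta-2}-\Phi_{\beta-1}\dot\Phi_{\beta-2}\big)\Big]=(\nu-2)\sinh^{d-1}y\;\Phi_{\beta-1}\Phi_{\beta-2}.$$
The bracket vanishes at $y=0$. Hence $\bar x$ starts at $x_{*,1}$, is nondecreasing if $\nu\le2$, and is decreasing if $\nu>2$.

**Case $\nu\le2$.** The mean of $x_1$ under $\mu/w$ is $-\eta/w$, and it is at least $x_{*,1}=-\eta/(2\hat s)$. So $w\ge1+\sqrt{1-\eta^2}$, which gives $w+z\ge2$. Thus $F(z)\ge(2\beta-d+1)(1-z)>0$.

**Case $\nu>2$.** The ratio $\mu/\pi=2q/(\beta\phi)+2s$ is an increasing function of $\zeta$. By Chebyshev's association inequality, the mean of $x_1$ is no larger under $\mu/w$ than under $\pi$. This says $z\ge X$. Cauchy–Schwarz gives $\eta^2\le w(G+X)$, that is, $z\le X+G$. By (7),
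$$F(X)=3\beta G+(\nu+1)Y>0,\qquad F(X+G)=(2\beta+d-1)G+(\nu+1)Y>0.$$
Since $F$ is affine, $F(z)>0$. ∎

### A.3 Transport Between Two Balls

Let $B$ have parameters $(u,\rho)$ relative to $\theta^+$, and let $B'$ have parameters $(u',\rho')$ relative to $\theta^-$. Call the pair *matched* if $\eta=\eta'$. Matched pairs form a manifold with coordinates $(\eta,s,s')$. On it, define
$$\bar w:=\frac{2(sI-s'I')}{I-I'},\qquad \kappa:=\frac{\eta(\bar w-1)}{\bar w-\eta^2}.$$
As a quotient of divided differences, $\bar w$ extends smoothly to $s=s'$. By Cauchy's mean value theorem, it is a value of $w$, so it satisfies (6). Direct computation then gives
$$-1<\kappa<\eta,\qquad \eta(1-\eta\kappa)=\bar w(\eta-\kappa),\qquad \eta\kappa+\bar w=\frac{\bar w^2-\eta^2}{\bar w-\eta^2}>\frac{d-1}\beta. \tag{8}$$

**Lemma A.3.** *Let $B,B'$ be matched and concentric, with $s'<s$, $\rho'-\rho=2\varepsilon$ and $\rho'I'=\rho I$. Then some Borel map $T:B\to B'$ with $|T(x)-x|\le2\varepsilon$ pushes $P^+|_B$ forward to $(M/M')\,P^-|_{B'}$.*

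*Proof.* **The flow.** Starting from the given pair, let
$$\dot\rho=-\rho I,\qquad \dot u=\kappa\dot\rho,\qquad \dot\rho'=-\rho'I',\qquad \dot u'=\kappa\dot\rho'.$$
For the first ball this gives
$$\frac d{dt}\log N=-(\eta\kappa+2s)I,\qquad \dot\eta=-\big[\eta(1-\eta\kappa)-2s(\eta-\kappa)\big]I, \tag{9}$$
and the same holds for the second ball with $s',I'$. By (8), the two values of $\dot\eta$ agree. So the equations define a smooth vector field on the manifold of matched pairs. The diagonal $s=s'$ is invariant, so $s'<s$ persists, and with it $I'<I$.

Since $|\kappa|<1$, both families of balls are nested, and $N,N'$ stay bounded. As $1/N\le q\le2$, the integrals $I,I'$ stay between two positive constants. Moreover $\dot\eta\ge-2I\eta$ by (9). Thus $\rho,\rho',\eta$ stay away from zero in finite time. The solution therefore exists for all $t\ge0$, and $\rho,\rho'\to0$ as $t\to\infty$.

**The map.** Let $c_te_1$ and $c_t'e_1$ be the centers at time $t$. Define $T(c_te_1+\rho n):=c_t'e_1+\rho'n$, and send the limit point of the first family to that of the second. By (2) and (5), in the coordinates $(t,n)$ the measures $P^+|_B$ and $P^-|_{B'}$ are
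$$M(t)\,h\,dt\,dn\quad\text{and}\quad M'(t)\,h\,dt\,dn,\qquad h:=(1+\eta n_1)^{-\beta}(1+\kappa n_1).$$
In particular, $\dot M/M=-\int h\,dn=\dot M'/M'$. So $M/M'$ is constant, which proves the push-forward claim.

**The displacement.** By (5),
$$m:=\frac{\dot\rho'}{\dot\rho}=\frac{M'}{M}\Big(\frac{N'}N\Big)^{\beta}\Big(\frac\rho{\rho'}\Big)^{d-1}.$$
By (9) and (8),
$$\frac d{dt}\log m=(I-I')\big[\beta(\eta\kappa+\bar w)-(d-1)\big]>0.$$
Since $m(0)=1$, the gap $\delta:=\rho'-\rho$ decreases from $2\varepsilon$ to $0$. Also $\frac d{dt}(c_t'-c_t)=\kappa\dot\delta$, so $|c_t'-c_t|\le2\varepsilon-\delta$. Hence $|T(x)-x|\le|c_t'-c_t|+\delta\le2\varepsilon$. ∎

### A.4 Proof of the Main Results

**The threshold.** For each $\tau$, take $B=B(c,r-\varepsilon)$ and $B'=B(c,r+\varepsilon)$. By (3), $u=c-a$ and $u'=c+a$ are positive. Lemma A.1 shows that the pair is matched, with $N'=e^{2\tau}N$ and $s'/s=\lambda^2e^{-2\tau}<1$. By (5),
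$$H=M-\Lambda M'=M\,(1-\lambda I'/I). \tag{10}$$

The function $W(y):=2(s-s'y)/(1-y)$ increases on $(0,1)$, and $W(I'/I)=\bar w>\eta$. From (3) we get $\rho-e^{-2\tau}\rho'=2be^{-\tau}$ and $\eta=2ae^{-\tau}\rho\rho'/(bN)$. Therefore
$$W(1/\lambda)=\frac{\rho\rho'}{\varepsilon N}\,(\rho-e^{-2\tau}\rho')=\frac{b^2}{a\varepsilon}\,\eta .$$
At $\tau=\bar\tau$ this equals $\eta$. So $I'/I>1/\lambda$ there, and $H(\bar\tau)<0$. At the other end, $\Lambda(0+)=1$ and
$$H(0+)=P^+(x_1>\varepsilon)-P^-(x_1>-\varepsilon)>0.$$

Parametrize the spheres $\partial B$ and $\partial B'$ by $(\tau,n)$. By (2) and Lemma A.1, in these coordinates
$$dP^+=\Lambda(\tau)\,dP^-. \tag{11}$$
Thus $\dot M=\Lambda\dot M'$, and $\dot H=-\dot\Lambda M'$.

The function $\log\Lambda$ is strictly concave for $d\ge2$, and linear and increasing for $d=1$. So $H$ strictly decreases while $\Lambda$ increases, and afterwards can only increase up to $H(\bar\tau)<0$. This proves the claims about $H$, $\tau_*$ and $\Lambda$ in Theorem 3.1.

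*Proof of Proposition 3.3.* We define $T$ on three regions, which cover $\mathbb R^d$ by Lemma A.1.

- On $B(c(\tau_*),r(\tau_*)-\varepsilon)$, use Lemma A.3. By (10), its hypotheses hold, and $M/M'=R_*$.
- For $\tau<\tau_*$, send $ce_1+(r-\varepsilon)n$ to $ce_1+(r+\varepsilon)n$. By (11), $L=\Lambda(\tau)$ on the image.
- On $\{x_1\le\varepsilon\}$, let $T(x)=x-2\varepsilon e_1$. There $|x-\theta^+|\ge|T(x)-\theta^-|$, so $L\le1$. ∎

*Proof of Theorem 3.1.* If $x\in S^{-\varepsilon}$, then the midpoint of $x$ and $T(x)$ lies in $S$, so $T(x)\in S^\varepsilon$. Hence
$$J(S)\le\int_{S^\varepsilon}(L-R)\,dP^-\le\int(L-R)_+\,dP^- .$$
If $R=\Lambda(\tau)$ with $\tau\le\tau_*$, both inequalities are equalities for $S=B(c,r)$. If $R\ge R_*$, the right side is $0=J(\emptyset)$.

It remains to prove uniqueness. If $R>R_*$, equality forces $P^-(S^\varepsilon)=0$, so $S=\emptyset$. If $R<R_*$, equality forces $S^\varepsilon=B(c,r+\varepsilon)$ up to a null set, so $S\subset B(c,r)$. It also forces $S^{-\varepsilon}$ to have full measure in $B(c,r-\varepsilon)$. So $S^{-\varepsilon}$ is dense there, and $S$ contains the interior of $B(c,r)$. ∎

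## B Omitted Proofs from Section 4

From now on, primes denote derivatives. Suppose that $S_{\rm rob}=B(c,r)$. Then $\tau_0\le\tau<\bar\tau$, so (1) applies. Put $E:=\frac12\log\lambda$ and $A:=\tau-E$. By (3), Lemma A.1 and $\Lambda(\tau)=R$,
$$c=a\coth A,\qquad r=\varepsilon\coth E,\qquad A>E,\qquad A=\tau_0+\vartheta E,\qquad \vartheta:=\frac{d-\nu-2}{d+\nu}. \tag{12}$$

### B.1 Proof of Theorem 4.1

As $\varepsilon\to0$, $J(S_{\rm std})$ tends to a positive limit. So $R<R_*$ for small $\varepsilon$. The function $\Lambda$ is smooth in $(\tau,\varepsilon)$ near $(\tau_0,0)$, with $\partial_\tau\Lambda>0$. The implicit function theorem gives a smooth root $\tau(\varepsilon)$ of $\Lambda=R$. By log-concavity of $\Lambda$, this is the smallest root, hence the one in Theorem 3.1.

Differentiate in $\varepsilon$ at $\varepsilon=0$, where $\dot E=1/r_0$. From (12) and (4) respectively,
$$\dot c=-\vartheta\,\frac{1+r_0^2}{ar_0},\qquad c_0\dot c-r_0\dot r=\frac{c_0}{ar_0}.$$
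Therefore
$$\dot r\pm\dot c=-\frac{c_0+\vartheta(1+r_0^2)(c_0\pm r_0)}{a\,r_0^2}.$$

If $\vartheta\ge0$, both values are negative, because $c_0>r_0$. So the ball moves strictly inward.

If $\vartheta<0$, use $r_0/c_0<1/\cosh\tau_0$ to get
$$|\vartheta|\,(1+r_0^2)\Big(1-\frac{r_0}{c_0}\Big)>\frac{|\vartheta|\,a^2}{\cosh\tau_0\,(1+\cosh\tau_0)}>1.$$
Both values are then positive, and the ball moves strictly outward. ∎

### B.2 Proof of Proposition 4.2

Since $\lambda>1$, the hypothesis forces $k:=d/(\nu+1)>2$. In particular, $\vartheta>0$ and $\gamma:=(d-\nu)/2>0$.

**A reference measure.** Let $\sigma(dx):=|x+pe_1|^{-2\beta}dx$ on $\{x_1>0\}$, a halfspace containing both balls. With $z:=2x_1/(|x|^2+p^2)$,
$$\frac{dP^\pm}{d\sigma}=C_0\Big(\frac{1+pz}{1\mp az}\Big)^\beta .$$
Both densities increase with $z$, because $p>a$. Also $S_{\rm std}$ is a superlevel set of $z$. By the Neyman–Pearson lemma, $\sigma(S_{\rm rob})<\sigma(S_{\rm std})$ implies $P^\pm(S_{\rm rob})<P^\pm(S_{\rm std})$. So it suffices to compare the $\sigma$-measures.

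**The measure of a ball.** Pizzetti's formula expresses the mean of an analytic function $g$ over a small ball of radius $r$ as $\sum_j\frac{(r/2)^{2j}}{j!\,(1+d/2)_j}\Delta^jg$, evaluated at the center. Put $\chi:=r/(c+p)$. The mean of $|x+pe_1|^{-2\beta}$ over $B(c,r)$ is then
$$(c+p)^{-2\beta}\,{}_2F_1\big(\beta,\,1+\tfrac\nu2;\,1+\tfrac d2;\,\chi^2\big),$$
and by analyticity this holds for all $\chi<1$. Euler's transformation (DLMF 15.8.1) rewrites the hypergeometric factor as $(1-\chi^2)^{-\nu}\,{}_2F_1(1-\frac\nu2,\gamma;1+\frac d2;\chi^2)$. Euler's integral (DLMF 15.6.1) then gives
$$\sigma(B(c,r))=\frac{C_{d,\nu}\,K(\chi)}{[(c+p)(1-\chi^2)]^{\nu}},\qquad K(\chi):=\chi^d\int_0^1t^{\gamma-1}(1-t)^{\nu/2}(1-\chi^2t)^{\nu/2-1}dt .$$

We claim that $\chi K'/K\ge\beta$. Let $\mathbb E$ denote the average against the normalized integrand. Then
$$\chi K'/K=d-(\nu-2)\,\mathbb E\tfrac{\chi^2t}{1-\chi^2t}.$$
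For $\nu\le2$ this is at least $d\ge\beta$. For $\nu>2$, integrate the derivative of $t$ times the integrand to obtain
$$\gamma=\tfrac\nu2\,\mathbb E\tfrac t{1-t}+\big(\tfrac\nu2-1\big)\,\mathbb E\tfrac{\chi^2t}{1-\chi^2t}\ge(\nu-1)\,\mathbb E\tfrac{\chi^2t}{1-\chi^2t}.$$
So $\chi K'/K\ge d-\gamma=\beta$, as claimed.

**Comparing the balls.** By (4) and (12), $r^2/\cosh^2E=r^2-\varepsilon^2<c^2-p^2$. Set
$$\chi_1:=\sqrt{\frac{c-p}{c+p}},\qquad \chi_0:=\sqrt{\frac{c_0-p}{c_0+p}}=\frac{r_0}{c_0+p}.$$
Then $\chi<\chi_1\cosh E$. Since $(c+p)(1-\chi_1^2)=(c_0+p)(1-\chi_0^2)=2p$,
$$\frac{\sigma(S_{\rm rob})}{\sigma(S_{\rm std})}=\Big(\frac{1-\chi_1^2}{1-\chi^2}\Big)^{\nu}\frac{K(\chi)}{K(\chi_0)}.$$

The quantity $\log(\chi_1e^A)=\operatorname{artanh}(a/c)-\operatorname{artanh}(p/c)$ is negative and increasing in $c>p$. By (12), $c\le c_0$. Hence $\chi_1<e^{-A}<e^{-E}$ and $\chi_1\le\chi_0e^{-\vartheta E}$.

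Put $\xi:=1/\lambda=e^{-2E}$ and $y:=(1+\xi)/2=e^{-E}\cosh E$. These bounds give
$$\frac{1-\chi_1^2}{1-\chi^2}<\frac{1-\chi_1^2}{1-\chi_1^2\cosh^2E}\le\frac{1-\xi}{1-y^2}=\frac2{1+y}\le y^{-1/2},\qquad \Big(\frac\chi{\chi_0}\Big)^\beta<y^\beta\xi^{-(\nu+1)/2}.$$

Suppose that $y^k\le\xi$. Then $(\chi/\chi_0)^\beta<y^{\nu/2}<1$. So $K(\chi)/K(\chi_0)\le(\chi/\chi_0)^\beta<y^{\nu/2}$, and $\sigma(S_{\rm rob})<\sigma(S_{\rm std})$.

It remains to prove $y^k\le\xi$ for $\xi\in[2^{2-k},1]$. Equality holds at $\xi=1$, so by convexity it suffices to treat $\xi=2^{2-k}$. There the claim reads $\log\cosh E\le E^2/(E+\log2)$. For $E\le1$, it follows from $\log\cosh E\le E^2/2$. For $E\ge1$, it follows from $\log\cosh E\le E-\log2+e^{-2E}$ and $(E+\log 2)e^{-2E}<0.23<(\log2)^2$. ∎

### B.3 Proof of Theorem 4.3

**Upper bound.** Since $AD(\emptyset)=1$, Proposition 4.2 lets us assume that $S:=S_{\rm rob}$ is a ball with $\lambda>2^{d/(\nu+1)-2}$. All estimates below are for large $d$, uniformly in $a,R,\varepsilon$. We have
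$$AD(S_{\rm std})-AD(S)\le P^-(S)+P^+(S\setminus S_{\rm std}). \tag{13}$$

*Step 1: the majority mass.* The point $\theta^-$ lies outside $S^\varepsilon$, so the minimum of $Q^-$ on $S^\varepsilon$ is attained on the boundary. By Lemma A.1,
$$Q^-\ge e^{2\tau}>\lambda^2\quad\text{on }S^\varepsilon. \tag{14}$$
The Laplacian of $f^-$ has the sign of $(\nu+2)|x-\theta^-|^2-d$. So $f^-$ is subharmonic on $S^\varepsilon$, and its mean over $S$ is at most its mean over $S^\varepsilon$. Also $RP^-(S^\varepsilon)\le1$, because $J(S)\ge0$. Therefore
$$RP^-(S)\le\Big(\frac r{r+\varepsilon}\Big)^d=\Big(\frac{1+1/\lambda}2\Big)^d=(1+o(1))\,2^{-d}. \tag{15}$$
Since $R=e^{(d+\nu)\tau}\lambda^{1-d}>\lambda^{\nu+1}\to\infty$, we get $P^-(S)=o(2^{-d})$.

*Step 2: reduction to rays.* By (3), $\lambda-1\le\varepsilon e^\tau/b$. Combining this with (3) and $a\varepsilon\le b^2$ gives $0<c-a\le2r/(\lambda-1)$. Also $r<a\frac{\lambda+1}{\lambda-1}$. Thus $\theta^+\in S$, and each ray $\theta^++tn$ meets $S$ in an interval $0\le t\le t_1$ with $t_1\le3a/2$.

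By (14), on the closure of $S\setminus S_{\rm std}$,
$$1+t^2=Q^+\ge e^{-2\tau_0}Q^-\ge e^{2(\tau-\tau_0)}=\lambda^{2(d-1)/(d+\nu)}\ge\lambda .$$
Fix a ray that meets $S\setminus S_{\rm std}$, and let $t_0$ be the infimum of the parameters at which it does. The function $t^df^+$ decreases once $t^2\ge d/\nu$, hence on $[t_0,t_1]$. At $t_0$ we have $f^+\le Rf^-$.

Write $t=e^v$, $v_1=\log t_1$ and $\varphi(v):=\log\big(t^df^-(\theta^++tn)\big)$. Then
$$\int_{t_0}^{t_1}f^+t^{d-1}dt\le R\,e^{\varphi(\log t_0)}\log\frac{t_1}{t_0}\le R\,\sup_{h\ge0}\,h\,e^{\varphi(v_1-h)}. \tag{16}$$

*Step 3: the constant $1/e$.* Put $g:=(1+4a^2-t^2)/Q^-$. Differentiation gives
$$\varphi'=\frac{d-\nu}2+\beta g,\qquad \varphi''=-\beta\Big(\frac{2t^2}{Q^-}+g(1-g)\Big).$$
For $t\le3a/2$ we have $Q^-\ge1+a^2/4$, so $0<g\le16$ and $t^2/Q^-\le9$. Hence $\varphi'\ge(d-\nu)/2$ and $\varphi''=O(d)$ on $(-\infty,v_1]$.

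The first bound shows that the supremum in (16) is attained at some $h\le2/(d-\nu)$. The second shows that, for $0\le h\le d^{-2/3}$,
$$\varphi(v_1-h)=\varphi(v_1)-h\varphi'(v_1)+o(1).$$
Since $\sup_{y\ge0}ye^{-y}=1/e$ and $d^{-2/3}\varphi'(v_1)\to\infty$, we obtain
$$\sup_{h\ge0}h\,e^{\varphi(v_1-h)}\le\frac{1+o(1)}e\cdot\frac{e^{\varphi(v_1)}}{\varphi'(v_1)},\qquad \int_0^{t_1}f^-t^{d-1}dt\ge(1-o(1))\,\frac{e^{\varphi(v_1)}}{\varphi'(v_1)}.$$
Integrating (16) over the rays gives $P^+(S\setminus S_{\rm std})\le(1+o(1))RP^-(S)/e$. Together with (13) and (15), this proves the upper bound.

**Lower bound.** Let $F(t):=P^+(|x-\theta^+|\le t)$. Then
$$F'(t)=A_d\,t^{-1-\nu}(1+t^{-2})^{-\beta},\qquad A_d:=\frac{2\,\Gamma(\beta)}{\Gamma(d/2)\Gamma(\nu/2)}=\Theta(d^{\nu/2}).$$
Define $\lambda_\infty$, $\rho$ and $\varepsilon$ by
$$\lambda_\infty^{\nu+1}=(2e^{1/d})^{d+\nu},\qquad A_d\,\rho^{-\nu}=\frac{d-1}{\lambda_\infty},\qquad \varepsilon=\frac{(\lambda_\infty-1)\rho}2 .$$
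Both $\lambda_\infty$ and $\rho$ grow exponentially in $d$.

Fix a large $d$. For large $a$, choose $\tau<\bar\tau$ by $\sinh\tau=a/\sqrt{1+\rho^2}$, and set $R:=\Lambda(\tau)$. As $a\to\infty$, equations (1) and (3) give $c-a\to0$, $c_0-a\to0$, $\lambda\to\lambda_\infty$, and
$$r\to r_\infty:=\frac{(\lambda_\infty+1)\rho}2,\qquad r_0^2\to r_{0,\infty}^2:=(1+\rho^2)\lambda_\infty^{2(d-1)/(d+\nu)}-1 .$$
Moreover, $Rf^-\to C_0(1+\rho^2)^{-\beta}\lambda_\infty^{1-d}$, uniformly at bounded distance from $\theta^+$. Hence
$$H(\tau)\to F(\rho)-\frac{\lambda_\infty}d\,\rho F'(\rho)\ \ge\ 1-\frac{d-1}{\nu\lambda_\infty}-\frac{d-1}d\ >\ 0 .$$
By Theorem 3.1, $\tau<\tau_*$ and $S_{\rm rob}=B(c,r)$ for large $a$. The majority masses of both balls tend to $0$. So the supremum in the theorem is at least $F(r_\infty)-F(r_{0,\infty})$.

Finally, let $d\to\infty$. We have $\log(r_\infty/r_{0,\infty})=1/d+O(\lambda_\infty^{-1}+\rho^{-2})$. Therefore
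$$F(r_\infty)-F(r_{0,\infty})=(1+o(1))\frac{A_d\,r_\infty^{-\nu}}d=(1+o(1))\frac{2^\nu}{\lambda_\infty^{\nu+1}}=(1+o(1))\frac{2^{-d}}e .\qquad∎$$
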